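\documentclass[letterpaper,12pt]{article}

\usepackage{mathtools,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\States}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\causal}{\mathrm{C}}
\newcommand{\benchmark}{\mathrm{L}}
\newcommand{\pstep}[1]{\par\smallskip\noindent\textbf{#1}\quad}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Single-Potential Proof of Regret Optimality for Finite-State Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a system with finitely many states, actions and disturbances, in which a deterministic causal controller competes with a fixed benchmark that acts on its own state and a preview of $k$ disturbances. Polatov and Sabag showed that the optimal worst-case discounted regret, and a policy attaining it, are given by two nested dynamic programs. Their proof splits the problem into a prefix game and an infinite continuation game, and solves each in turn. We give a short proof that needs neither game. The two programs are written as one min-max identity for an explicit potential on histories, which starts at the claimed optimal value and converges to the realized regret. The prescribed policy never lets the potential increase, while against any causal policy the disturbance can keep it from decreasing. The same argument proves the finite-horizon theorem and characterizes all optimal policies of the discounted problem.
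\end{abstract}

\section{Introduction}
\label{sec:introduction}

A controller that faces unknown disturbances can be judged by its average reward, by its worst-case reward, or by how far it falls behind a better-informed competitor. The last criterion leads to regret-optimal control. Polatov and Sabag~\cite{polatov2026} developed it for finite-state systems
\begin{align}
\label{eq:dynamics}
s_{t+1}=f(s_t,a_t,w_t),
\end{align}
in which the controller commits to the action $a_t$ before it sees the disturbance $w_t$. The competitor is a fixed benchmark that already knows $w_t,\dots,w_{t+k-1}$. Their main theorem solves this problem by two dynamic programs (DPs): a fixed-point equation for the times $t\ge k$, and a backward recursion for the first $k$ stages.

The proof in~\cite{polatov2026} is nested in the same way. It cuts the policy and the disturbance sequence at time $k$, and exchanges a minimum with a maximum. It then introduces the value of an infinite continuation game, invokes the Bellman equation for that value, and identifies the value with the fixed point. It argues separately that a minimizing action rule attains the fixed point. Finally, it solves the remaining $k$-stage game.

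Our observation is that one of these steps can do the work of all of them. To check that a minimizing rule attains a value, one follows the accumulated cost plus the cost-to-go along a trajectory. If the benchmark's rewards are accumulated with a delay of $k$ stages, this quantity can be followed from time $0$, and it passes through time $k$ without a break. It then gives both the upper and the lower bound on the regret.

\medskip
\noindent\textbf{Related work:}
Regret-optimal control was studied earlier for linear systems with quadratic costs, e.g.,~\cite{sabag2021}. Regret in discounted games on graphs, measured against a best response, is treated in~\cite{hunter2015}. The model used here, the delay of the benchmark, the DPs, and the statements of Theorems~\ref{thm:infinite} and~\ref{thm:finite} are all due to~\cite{polatov2026}, which contains the only earlier proof that we know. The contraction estimate that defines the fixed point goes back to Shapley~\cite{shapley1953}, and we use it as in~\cite{polatov2026}. One could also build an auxiliary game graph and quote the positional determinacy of discounted games~\cite{shapley1953,zwick1996}; see~\cite{kozachinskiy2023} for three methods of proving it. We do not use that result.

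Proving optimality by a monotone potential is a classical technique. It is the deterministic counterpart of the martingale optimality principle~\cite{davis1973,hernandez1992}. Closest in form are the conditional values and admissible relaxations of online learning~\cite{rakhlin2012}, which were carried over to Markov decision processes in~\cite{guan2013}. What we add is the potential that merges the two DPs of~\cite{polatov2026}, and the shorter proof that results.

\medskip
\noindent\textbf{Contributions:}
\begin{itemize}
\item We prove the main theorem of~\cite{polatov2026}, under its original assumptions, from one identity and one limit. The proof has no auxiliary game, no exchange of minimum and maximum, and no appeal to the principle of optimality. Its only outside ingredient is Banach's theorem, which defines the fixed point in the statement.
\item We obtain the finite-horizon theorem of~\cite{polatov2026} by stopping the same argument at the horizon.
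\item We show that the discounted regret of any deterministic causal policy is the supremum of the potential over the histories it can reach. This describes all optimal policies.
\end{itemize}

Section~\ref{sec:setup} recalls the model, and Section~\ref{sec:main} states the results and defines the potential. A small example is worked out in Section~\ref{sec:example}. The proofs, which do not rely on the example, are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusions} has closing remarks.

\section{Setting and Problem Formulation}
\label{sec:setup}

We work in the setting of~\cite{polatov2026} and keep most of its notation.

\subsection{Notation}
The block $(w_i,\dots,w_j)$ is written $w_i^j$, and $\mathbf w=(w_0,w_1,\dots)$. When $j<i$, the block is empty and a sum from $i$ to $j$ is zero. The superscripts $\causal$ and $\benchmark$ mark the causal controller and the lookahead benchmark.

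\subsection{Disturbance-Driven Dynamical Systems}
The state, action and disturbance in~\eqref{eq:dynamics} range over nonempty finite sets $\States$, $\A$ and $\W$. We fix an initial state $s_0$, a reward function $r:\States\times\A\times\W\to\mathbb R$, and a discount factor $\gamma\in(0,1)$. A policy $\pi$ that is run on $\mathbf w$ earns $r_t=r(s_t,a_t,w_t)$ at time $t$. Its return is the absolutely convergent series
\[
V(s_0,\pi;\mathbf w)=\sum_{t=0}^\infty\gamma^t r_t .
\]

\subsection{Lookahead Policies and Dynamic Regret}
A \emph{causal policy} is a sequence of deterministic rules $a_t^\causal=\mu_t(s_0,w_0^{t-1})$, and $\Pi_\causal$ is the set of all such policies. The \emph{benchmark} $\pi_\benchmark$ is specified by an integer $k\ge1$ and an arbitrary map $\beta:\States\times\W^k\to\A$, through
\[
a_t^\benchmark=\beta(s_t^\benchmark,w_t^{t+k-1}).
\]
Each of the two drives its own copy of~\eqref{eq:dynamics} from $s_0$, under a common sequence $\mathbf w$. The regret of $\pi\in\Pi_\causal$ and the optimal regret are
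\begin{align*}
\mathrm{Regret}(\pi)&=\sup_{\mathbf w}\big\{V(s_0,\pi_\benchmark;\mathbf w)-V(s_0,\pi;\mathbf w)\big\},\\
\mathrm{Reg}_k^\star(s_0)&=\inf_{\pi\in\Pi_\causal}\mathrm{Regret}(\pi).
\end{align*}

For a finite horizon $T$, the return is $\sum_{t=0}^{T-1}r_t$, and the benchmark may vary with time:
$a_t^\benchmark=\beta_t(s_t^\benchmark,w_t^{\min(t+k,T)-1})$.
The optimal regret is then written $\mathrm{Reg}_{T,k}^\star(s_0)$. In this case we take $k\le T$, since any larger $k$ gives the same benchmarks as $k=T$.

\section{Main Results}
\label{sec:main}

We first recall the two DPs of~\cite{polatov2026}. Let $\X=\States\times\States\times\W^k$. For $x=(s,\ell,u_0^{k-1})\in\X$, put $b=\beta(\ell,u_0^{k-1})$ and
\begin{align*}
F(x,a,w)&=\big(f(s,a,w),\ f(\ell,b,u_0),\ (u_1^{k-1},w)\big),\\
\rho(x,a,w)&=r(\ell,b,u_0)-\gamma^k r(s,a,w).
\end{align*}
These maps follow the benchmark with a delay of $k$ stages. That is, for $t\ge k$ the triple $x_t=(s_t^\causal,s_{t-k}^\benchmark,w_{t-k}^{t-1})$ satisfies
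\begin{align}
\label{eq:delay}
x_{t+1}=F(x_t,a_t^\causal,w_t),
\qquad
\rho(x_t,a_t^\causal,w_t)=r_{t-k}^\benchmark-\gamma^k r_t^\causal .
\end{align}

\begin{definition}[Regret--Bellman operator and prefix DP~\cite{polatov2026}]
\label{def:dp}
For $J:\X\to\mathbb R$, let
\begin{align}
\label{eq:bellman}
(\mathcal RJ)(x)=\min_{a\in\A}\max_{w\in\W}\big\{\rho(x,a,w)+\gamma J(F(x,a,w))\big\}.
\end{align}
Given a fixed point $J_k^\star$ of $\mathcal R$, set $G_k(s,w_0^{k-1})=J_k^\star(s,s_0,w_0^{k-1})$, and for $t=k-1,\dots,0$ set
\begin{align}
\label{eq:prefix}
G_t(s,w_0^{t-1})=\min_{a\in\A}\max_{w\in\W}
\big\{G_{t+1}\big(f(s,a,w),(w_0^{t-1},w)\big)-\gamma^t r(s,a,w)\big\}.
\end{align}
\end{definition}

Call a causal policy \emph{greedy} if, on every $\mathbf w$, its action at each time $t<k$ attains the minimum in~\eqref{eq:prefix} at $(s_t^\causal,w_0^{t-1})$, and its action at each time $t\ge k$ attains the minimum in~\eqref{eq:bellman} at $x_t$ with $J=J_k^\star$. Ties may be broken in any way.

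\begin{theorem}[Optimal regret and policy; {\cite[Thm.~1]{polatov2026}}]
\label{thm:infinite}
In the discounted setting of Section~\ref{sec:setup}, the operator $\mathcal R$ has a unique fixed point $J_k^\star$, and
\[
\mathrm{Reg}_k^\star(s_0)=G_0(s_0).
\]
Every choice of minimizers in~\eqref{eq:bellman}, with $J=J_k^\star$, and in~\eqref{eq:prefix} defines a greedy policy, and every greedy policy has regret $G_0(s_0)$.
\end{theorem}

The proof uses one more object. A \emph{history} is an arbitrary list $h_t=(a_0^\causal,w_0,\dots,a_{t-1}^\causal,w_{t-1})\in(\A\times\W)^t$. It determines $s_t^\causal$ and the rewards $r_i^\causal$ for $i<t$. It also determines $s_i^\benchmark$, $a_i^\benchmark$ and $r_i^\benchmark$ for $i\le t-k$, because up to that time the benchmark reads only $w_0^{t-1}$. Hence the following are functions of $h_t$ alone.

\begin{definition}[Regret potential]
\label{def:potential}
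The \emph{delayed regret} $D$ and the \emph{potential} $M$ of a history are
\begin{align}
D(h_t)&=\sum_{i=0}^{t-k-1}\gamma^i r_i^\benchmark-\sum_{i=0}^{t-1}\gamma^i r_i^\causal,
\label{eq:D}\\
M(h_t)&=D(h_t)+
\begin{cases}
G_t(s_t^\causal,w_0^{t-1}), & t\le k,\\
\gamma^{t-k}J_k^\star(x_t), & t\ge k.
\end{cases}
\label{eq:M}
\end{align}
\end{definition}

The two cases agree at $t=k$, by the definition of $G_k$ and because $x_k=(s_k^\causal,s_0,w_0^{k-1})$. This agreement is all that is needed to join the two DPs. The potential also evaluates policies that are not greedy.

\begin{corollary}[All optimal policies]
\label{cor:all}
In the setting of Theorem~\ref{thm:infinite}, every $\pi\in\Pi_\causal$ satisfies
\[
\mathrm{Regret}(\pi)=\sup_h M(h),
\]
where $h$ ranges over the histories that $\pi$ generates on some disturbance sequence. Thus $\pi$ is optimal if and only if $M(h)\le G_0(s_0)$ for all such $h$.
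\end{corollary}

\subsection*{The finite-horizon case}
Set $\gamma=1$. For $k\le t<T$, let $F_t$ and $\rho_t$ be the maps $F$ and $\rho$ formed with $\beta_{t-k}$ in place of $\beta$.

\begin{definition}[Backward DPs~\cite{polatov2026}]
\label{def:finite}
Let $J_T(s,\ell,u_0^{k-1})$ be the reward $\sum_{i=T-k}^{T-1}r_i^\benchmark$ that the benchmark collects when $s_{T-k}^\benchmark=\ell$ and $w_{T-k}^{T-1}=u_0^{k-1}$. For $t=T-1,\dots,k$, let
\begin{align}
\label{eq:finite}
J_t(x)=\min_{a\in\A}\max_{w\in\W}\big\{\rho_t(x,a,w)+J_{t+1}(F_t(x,a,w))\big\}.
\end{align}
Define $G_t$ by~\eqref{eq:prefix}, starting from $G_k(s,w_0^{k-1})=J_k(s,s_0,w_0^{k-1})$.
\end{definition}

\begin{theorem}[Finite horizon; {\cite[Thm.~2]{polatov2026}}]
\label{thm:finite}
For $1\le k\le T$ and $G_0$ as in Definition~\ref{def:finite},
\[
\mathrm{Reg}_{T,k}^\star(s_0)=G_0(s_0).
\]
This value is attained by every policy that plays a minimizer of~\eqref{eq:prefix} at $(s_t^\causal,w_0^{t-1})$ for $t<k$, and a minimizer of~\eqref{eq:finite} at $x_t$ for $k\le t<T$.
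\end{theorem}

\section{Numerical Example}
\label{sec:example}

We illustrate the potential on a system that can be solved by hand.

\textbf{Perishable inventory:}
Let $\States=\A=\W=\{0,1\}$ and $f(s,a,w)=a$, so a unit ordered today can serve only tomorrow's demand. A wasted unit costs $c(1,0)=1$, a missed sale costs $c(0,1)=3$, and $c(0,0)=c(1,1)=0$. The reward is $r(s,a,w)=-c(s,w)$. Take $\gamma=1/2$ and $k=2$, with the benchmark $a_t^\benchmark=w_{t+1}$.

Write $m(s)=\max_w c(s,w)$. Substitution in~\eqref{eq:bellman} and~\eqref{eq:prefix} gives
\[
J_2^\star(s,\ell,u_0^1)=\frac{m(s)+1}{4}-c(\ell,u_0),
\qquad
G_1(s,w_0)=\frac{m(s)+1}{2}-c(s_0,w_0),
\]
and $G_0(s_0)=1$. The greedy policy always orders. For $t\ge1$, the potential is
\[
M(h_t)=\sum_{i=1}^{t-1}2^{-i}c(s_i^\causal,w_i)+2^{-t}\big(m(s_t^\causal)+1\big).
\]
Table~\ref{tab:potential} follows it along three trajectories. Under the greedy policy it stays level or falls. Against the policy that never orders, constant demand pushes it up. In each row, the limit is the realized regret.

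\begin{table}[ht]
\caption{The potential in the inventory example}
\label{tab:potential}
\centering
\begin{tabular}{|l|c||c|c|c|c|c|}
\hline
Policy & Demand & $t=0$ & $t=1$ & $t=2$ & $t=3$ & Limit\\
\hline
Always order & $w_t\equiv0$ & $1$ & $1$ & $1$ & $1$ & $1$\\
Always order & $w_t\equiv1$ & $1$ & $1$ & $1/2$ & $1/4$ & $0$\\
Never order & $w_t\equiv1$ & $1$ & $2$ & $5/2$ & $11/4$ & $3$\\
\hline
\end{tabular}
\end{table}

\section{Proofs}
\label{sec:proofs}

We write $(h_t,a,w)$ for the history $h_t$ extended by one stage.

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
Changing each value of $J$ by at most $\delta$ changes each term in braces in~\eqref{eq:bellman}, and hence their min-max, by at most $\gamma\delta$. So $\mathcal R$ is a contraction of $\mathbb R^\X$ in the maximum norm. By Banach's theorem, a contraction of a nonempty complete metric space has exactly one fixed point. This defines $J_k^\star$.

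\pstep{Step 1: One identity for both DPs.}
Extend $h_t$ by $(a,w)$. If $t<k$, this adds $-\gamma^t r(s_t^\causal,a,w)$ to $D$. If $t\ge k$, it adds $\gamma^{t-k}\rho(x_t,a,w)$, by~\eqref{eq:delay}. Therefore
\[
M(h_t,a,w)=D(h_t)+
\begin{cases}
G_{t+1}\big(f(s_t^\causal,a,w),(w_0^{t-1},w)\big)-\gamma^t r(s_t^\causal,a,w), & t<k,\\[2pt]
\gamma^{t-k}\big\{\rho(x_t,a,w)+\gamma J_k^\star(F(x_t,a,w))\big\}, & t\ge k.
\end{cases}
\]
The two cases are the terms in braces in~\eqref{eq:prefix} and~\eqref{eq:bellman}, the second multiplied by a positive constant. Since $\mathcal RJ_k^\star=J_k^\star$, every history satisfies
\begin{align}
\label{eq:identity}
M(h_t)=\min_{a\in\A}\max_{w\in\W}M(h_t,a,w),
\end{align}
and the minimizers are exactly the greedy actions. They depend only on $h_t$. By induction on $t$, any choice of minimizers thus makes $a_t^\causal$ a function of $(s_0,w_0^{t-1})$, and so defines a greedy causal policy.

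\pstep{Step 2: The two ends of the potential.}
Run any $\pi\in\Pi_\causal$ on any $\mathbf w$. The sums in~\eqref{eq:D} converge to the two returns, and $\gamma^{t-k}J_k^\star(x_t)\to0$ because $\X$ is finite. Hence
\begin{align}
\label{eq:ends}
M(h_0)=G_0(s_0),
\qquad
\lim_{t\to\infty}M(h_t)=V(s_0,\pi_\benchmark;\mathbf w)-V(s_0,\pi;\mathbf w).
\end{align}

\pstep{Step 3: Monotonicity.}
If $\pi$ is greedy, then~\eqref{eq:identity} gives $M(h_{t+1})\le M(h_t)$ for every $\mathbf w$ and every $t$. By~\eqref{eq:ends}, $\mathrm{Regret}(\pi)\le G_0(s_0)$.

Now let $\pi\in\Pi_\causal$ be arbitrary, and build $\mathbf w$ one term at a time. The terms $w_0^{t-1}$ already chosen fix $h_t$ and $a_t^\causal$, since $\pi$ is deterministic and causal. Choose $w_t$ to maximize $M(h_t,a_t^\causal,w_t)$. Along this sequence,~\eqref{eq:identity} gives $M(h_{t+1})\ge M(h_t)$ for every $t$. By~\eqref{eq:ends}, $\mathrm{Regret}(\pi)\ge G_0(s_0)$.
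\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
The limit in~\eqref{eq:ends} shows that $\mathrm{Regret}(\pi)\le\sup_hM(h)$. Conversely, take a history $h$ generated by $\pi$, and continue it with the maximizing disturbances of Step~3. From $h$ onward the potential does not decrease, so $\mathrm{Regret}(\pi)\ge M(h)$. The last assertion follows from $\mathrm{Reg}_k^\star(s_0)=G_0(s_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
For $t\le T$, define $M$ by~\eqref{eq:D}--\eqref{eq:M}, with $\gamma=1$ and with $J_t(x_t)$ in place of $J_k^\star(x_t)$. In Step~1, the second case becomes the term in braces in~\eqref{eq:finite}. So~\eqref{eq:identity} holds for $t<T$, and its minimizers are the actions named in the theorem. Again $M(h_0)=G_0(s_0)$. The term $J_T(x_T)$ is the sum of the $k$ benchmark rewards missing from $D(h_T)$, so
\[
M(h_T)=\sum_{t=0}^{T-1}r_t^\benchmark-\sum_{t=0}^{T-1}r_t^\causal .
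\]
Step~3 now applies, with $M(h_T)$ in place of the limit.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

The prefix DP and the Regret--Bellman equation of~\cite{polatov2026} are two cases of the single identity~\eqref{eq:identity}. Its minimum gives an optimal policy, and its maximum gives, for each deterministic causal policy, a disturbance sequence that forces at least the optimal regret. The discounted and finite-horizon theorems differ only in whether the potential reaches the realized regret in the limit or at the last stage.

The lower bound uses the fact that the next action can be predicted from past disturbances. It therefore does not cover randomized controllers evaluated in expectation against a fixed sequence, which also lie outside the model of~\cite{polatov2026}.

\begin{thebibliography}{10}

\bibitem{polatov2026}
Y.~Polatov and O.~Sabag, ``Regret-optimal control for finite-state systems,'' arXiv:2604.23760, 2026.

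\bibitem{sabag2021}
O.~Sabag, G.~Goel, S.~Lale, and B.~Hassibi, ``Regret-optimal controller for the full-information problem,'' in \emph{Proc. American Control Conference}, 2021, pp.~4777--4782.

\bibitem{hunter2015}
P.~Hunter, G.~A. P\'erez, and J.-F. Raskin, ``Minimizing regret in discounted-sum games,'' arXiv:1511.00523, 2015.

\bibitem{shapley1953}
L.~S. Shapley, ``Stochastic games,'' \emph{Proceedings of the National Academy of Sciences}, vol.~39, no.~10, pp.~1095--1100, 1953.

\bibitem{zwick1996}
U.~Zwick and M.~Paterson, ``The complexity of mean payoff games on graphs,'' \emph{Theoretical Computer Science}, vol.~158, pp.~343--359, 1996.

\bibitem{kozachinskiy2023}
A.~Kozachinskiy, ``Continuous positional payoffs,'' \emph{Logical Methods in Computer Science}, vol.~19, no.~3, pp.~10:1--10:40, 2023.

\bibitem{davis1973}
M.~H.~A. Davis and P.~Varaiya, ``Dynamic programming conditions for partially observable stochastic systems,'' \emph{SIAM Journal on Control}, vol.~11, no.~2, pp.~226--261, 1973.

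\bibitem{hernandez1992}
O.~Hern\'andez-Lerma and M.~Mu\~noz de Ozak, ``Discrete-time Markov control processes with discounted unbounded costs: Optimality criteria,'' \emph{Kybernetika}, vol.~28, no.~3, pp.~191--212, 1992.

\bibitem{rakhlin2012}
A.~Rakhlin, O.~Shamir, and K.~Sridharan, ``Relax and localize: From value to algorithms,'' arXiv:1204.0870, 2012.

\bibitem{guan2013}
P.~Guan, M.~Raginsky, and R.~Willett, ``Relax but stay in control: From value to algorithms for online Markov decision processes,'' arXiv:1310.7300, 2013.

\end{thebibliography}

\end{document}
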